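\documentclass{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\F}{\mathcal F}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Qna}{Q^{\mathrm{na}}}
\newcommand{\Full}{{\sc Full Learning}}
\newcommand{\Max}{{\sc Maximal Sub-repository}}

\begin{document}
\title{Learning Software Constraints Optimally on Every Dependency Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A software repository comes with a graph of documented dependencies. It may also contain $m$ undocumented dependencies, conflicts and broken packages, which are to be learned from the success or failure of installation attempts. We ask how the required number of attempts depends on the documented graph, and determine it within a factor of $32$ for every graph and every $m\ge2$. It is the size of a smallest test suite that respects the documented dependencies and tries every feasible choice on every $m$ packages. For fixed $m$, the worst case over graphs with $n$ packages and 2-dimension $k$ is $\Theta(\min\{k^{\lfloor m^2/4\rfloor},n^{\lfloor m/2\rfloor}\})$. We also characterize the subgraph-closed classes of graphs on which $O(\log n)$ attempts suffice for every fixed $m$. On such a class, a logarithmic bound for three undocumented constraints implies one for every fixed number, while a logarithmic bound for two does not.
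\end{abstract}

\section{Introduction}
Package managers rely on the dependencies that developers declare. When the declarations are incomplete, an installation that looks valid may fail, and the administrator has to find the cause by experiment. Ben Basat, Goldstein and Segall~\cite{BGS} modeled this task as learning from queries. A query installs a set of packages and returns one bit, success or failure.

In their model the documented dependencies can make learning harder, since a package cannot be tried without its prerequisites. They show that on a documented path, a single missing dependency can force a linear number of queries. They recover logarithmic bounds by changing what is counted. Their parameters then include every package that inherits a defect, or every pair that inherits a conflict, or all dependencies of the repository. These numbers can be huge when only one constraint is missing, for example when a popular library is broken.

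We count only the missing constraints, and ask \emph{which documented graphs make them expensive to learn}. The administrator knows the documented graph before the first test, so the cost on that particular graph is the relevant quantity.

\subsection{Contributions}
Let $Q_m(G)$ be the optimal number of adaptive queries for learning at most $m$ hidden constraints over the documented graph $G$. Let $\tau_m(G)$ be the size of a smallest family of installations that respect $G$ and realize every feasible in/out choice on at most $m$ packages. Our first result is that
\[
\tfrac12\,\tau_m(G)\le Q_m(G)\le16\,\tau_m(G)\qquad\text{for every $G$ and every $m\ge2$.}
\]
The constants do not depend on $m$, and choices on $m$ packages suffice although the constraints may involve $2m$. The non-adaptive complexity lies between $\tau_{m+1}(G)-1$ and $\tau_{m+2}(G)$. On every repository, then, adaptivity is worth between one and two hidden constraints.

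Next, we relate the cost of $m$ constraints to the cost of one. The latter is $\Theta(k)$, where $k$ is the 2-dimension of the dependency order. For fixed $m$ we show that $Q_m(G)=O(k^{\lfloor m^2/4\rfloor})$, and that this quadratic exponent is exact.

Finally, we consider classes of graphs that are closed under subgraphs, that is, under removing packages and declarations. Such a class allows $O(\log n)$ queries for every fixed $m$ if and only if its dependency chains have bounded length and it excludes subdivisions of dense digraphs. On every other such class the logarithmic bound already fails at $m=3$, and we show that $3$ cannot be replaced by $2$. Table~\ref{tbl:summary} lists the results.

\section{Preliminaries}
Throughout, $G=(P,K)$ is an acyclic digraph on $n\ge2$ vertices, called \emph{packages}, and $\log$ is base $2$. We write $q\preceq p$ if $q$ is reachable from $p$, including the case $q=p$. For $A\subseteq P$, let
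\[
\dn A=\{q\mid q\preceq p\text{ for some }p\in A\},\qquad
\up A=\{p\mid q\preceq p\text{ for some }q\in A\}.
\]
A set $X$ is \emph{closed} if $X=\dn X$. Unions and intersections of closed sets are closed.

\subsection{Covering Families}
A set $X$ satisfies the \emph{literal} $p$ if $p\in X$, and the literal $\bar p$ if $p\notin X$. A \emph{pattern} $\sigma$ is a set of literals, and $X$ satisfies $\sigma$ if it satisfies all of them. We write $\sigma+\ell$ for $\sigma\cup\{\ell\}$. We also write $\sigma=(A,B)$, where $A$ holds the required packages and $B$ the excluded ones. A pattern is \emph{feasible} if some closed set satisfies it. Equivalently, $q\not\preceq p$ for all $p\in A$ and $q\in B$.

\begin{definition}
A family of closed sets is \textbf{$s$-covering} if every feasible pattern with at most $s$ literals is satisfied by one of its members. The minimum size of such a family is $\tau_s(G)$.
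\end{definition}
In the language of software testing, this is a covering array of strength $s$ under implication constraints~\cite{CDS,DMMS}.

A set $X$ lies \emph{between} $X_1$ and $X_2$ if $X_1\cap X_2\subseteq X\subseteq X_1\cup X_2$. Equivalently, $X$ satisfies every literal that both $X_1$ and $X_2$ satisfy.

\subsection{The 2-Dimension}
A set \emph{separates} the ordered pair $(p,q)$ if it contains $p$ but not $q$. The \emph{2-dimension} $k(G)$ is the minimum number of closed sets that together separate all pairs $(p,q)$ with $q\not\preceq p$. This is the least $k$ for which $(P,\preceq)$ embeds into the subsets of a $k$-element set~\cite{Trotter}.

Distinct packages belong to distinct subfamilies of a separating family, and adding $\emptyset$ and $P$ makes the family $2$-covering. Hence
\begin{equation}\label{eq:k}
\lceil\log n\rceil\le k(G)\le\tau_2(G)\le k(G)+2.
\end{equation}

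\section{Model}
We use the model of~\cite{BGS}, with a single bound on the total number of hidden constraints.

\subsection{Basic Terminology}
The arcs of $G$ are the \emph{documented} dependencies, and the learner knows them. An \emph{instance} adds at most $m$ \emph{hidden constraints}. Each is a clause of one of three kinds: a dependency $(p,q)$ is $\bar p\vee q$, a conflict is $\bar p\vee\bar q$, and a broken package is $\bar p$. As in~\cite{BGS}, hidden dependencies may create cycles.

An installation $X\subseteq P$ is \emph{successful} if it is closed and satisfies every hidden clause. Let $L$ be the family of successful installations, and let $L[\sigma]$ consist of those that satisfy $\sigma$. A query, or test, asks whether $X\in L$. We assume that only closed sets are queried, as all others are known to fail.

A package is \emph{defective} if no member of $L$ contains it. We say that $p$ \emph{weakly depends} on $q$ if no member of $L$ separates $(p,q)$, and that $p,q$ \emph{weakly conflict} if no member of $L$ contains both. These consequences of the constraints do not count toward $m$.

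\subsection{Learning Objectives and Problem Definitions}
\begin{enumerate}
\item \Max{}: given $G$ and $m$, find a largest successful installation.
\item \Full{}: given $G$ and $m$, find all defective packages, weak dependencies and weak conflicts.
\end{enumerate}
\Full{} is equivalent to determining $L$, so it also solves the first problem. We write $Q_m(G)$ for the minimum worst-case number of queries of a deterministic adaptive algorithm for \Full{}. We write $\Qna_m(G)$ for the same quantity when all queries must be chosen in advance.

\section{Learning over an Arbitrary Dependency Graph}
We begin with the lower bound. The idea is to attach all hidden constraints to one package, so that it looks broken unless a particular pattern is tried.

\begin{theorem}\label{thm:lb}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] For every $G$, we have $Q_m(G)\ge\tau_m(G)/2$.
\item[(b)] If some package $z$ has $z\preceq p$ for all $p$, then \Max{} requires at least $\tau_m(G)-1$ adaptive queries.
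\item[(c)] If, in addition, some package $w$ has $p\preceq w$ for all $p$, then \Full{} requires at least $\tau_m(G)-2$ adaptive queries even when all hidden constraints are promised to be dependencies.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose a package $z$ with no outgoing arc. Run the algorithm on the instance $\Phi_0=\{\bar z\}$, and let $\mathcal T$ be the family of its queries. For a feasible pattern $(A,B)$ with at most $m$ literals and $z\notin B$, consider the instance
\[
\Phi_{A,B}=\{\bar z\vee p\mid p\in A\setminus\{z\}\}\cup\{\bar z\vee\bar q\mid q\in B\}.
\]
The two instances disagree exactly on the closed sets that contain $z$ and satisfy $(A,B)$. One such set is $\dn A\cup\{z\}$, so the instances require different outputs. Hence some member of $\mathcal T$ satisfies $(A,B)$.

If instead $z\in B$, take $X\in\mathcal T$ that satisfies $(A,B\setminus\{z\})$. By feasibility, $A$ is disjoint from $\up\{z\}$, so the closed set $X\setminus\up\{z\}$ satisfies $(A,B)$. Therefore $\tau_m(G)\le2|\mathcal T|$.

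(b) Use this $z$ in the argument above. The only successful installation of $\Phi_0$ is $\emptyset$, while $\Phi_{A,B}$ has a nonempty one, so the outputs again differ. A feasible pattern with $z\in B$ has $A=\emptyset$. Thus $\mathcal T\cup\{\emptyset\}$ is $m$-covering.

(c) Let $\mathcal T$ be the queries made on the instance $\{\bar z\vee w\}$, for which $L=\{\emptyset,P\}$. Given a feasible $(A,B)$ with at most $m$ literals, take the dependencies $(z,p)$ for $p\in A$ and $(q,w)$ for $q\in B$, omitting loops. The successful installations are now $\emptyset$, $P$ and the closed sets that satisfy $(A,B)$. As before, $\mathcal T\cup\{\emptyset,P\}$ must be $m$-covering.
\qed\end{proof}

We turn to the algorithm. An $m$-covering family suffices to learn $m-2$ constraints in one round, so the task is to eliminate two constraints. We do so by covering $L$ with at most four patterns, each of which makes two hidden clauses true.

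For a feasible pattern $\sigma=(A,B)$ and a closed set $X$, let
\[
X^\sigma=(X\cup\dn A)\setminus\up B .
\]
This set is closed and satisfies $\sigma$. Put $\F^\sigma=\{X^\sigma\mid X\in\F\}$. A hidden clause is \emph{open} for $\sigma$ if it contains no literal of $\sigma$.

\begin{lemma}\label{lem:cover}
Let $\F$ be $s$-covering, let $Z\in L[\sigma]$, and let $\pi$ be a pattern satisfied by $Z$.
\begin{enumerate}
\item[(a)] If $|\pi|\le s$, then some member of $\F^\sigma$ satisfies $\pi$.
\item[(b)] If at most $s-|\pi|$ clauses are open for $\sigma$, then some $F\in\F^\sigma$ satisfies $\pi$ and is such that every closed set between $Z$ and $F$ is successful. In particular, $F$ is successful.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $X\in\F$ that satisfies $\pi$. Passing to $X^\sigma$ adds only packages of $Z$ and removes only packages outside $Z$. It therefore preserves every literal that $X$ and $Z$ both satisfy.

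(b) From each open clause choose a literal satisfied by $Z$, and call the resulting pattern $\rho$. By (a), some $F\in\F^\sigma$ satisfies $\pi\cup\rho$. Every set between $Z$ and $F$ satisfies $\sigma\cup\rho$, and hence all hidden clauses.
\qed\end{proof}

Literals of hidden clauses are found by binary search.

\begin{lemma}\label{lem:bisect}
Given a successful $X_1$ and a failing closed $X_2$, a procedure {\sc Bisect}$(X_1,X_2)$ makes at most $\lceil\log n\rceil$ queries and returns $(Y,N,\ell)$ with the following properties. The sets $Y,N$ are closed, lie between $X_1$ and $X_2$, and differ in one package. The set $Y$ succeeds and $N$ fails. The literal $\ell$ is the one satisfied by $Y$ and not by $N$, and it belongs to every hidden clause that $N$ violates.
\end{lemma}
\begin{proof}
Starting from $X_1$, remove the packages of $X_1\setminus X_2$ one at a time, always taking a $\preceq$-maximal remaining one. Then add those of $X_2\setminus X_1$, always taking a minimal remaining one. This gives at most $n$ steps through closed sets between $X_1$ and $X_2$. Binary search finds a step from a successful $Y$ to a failing $N$. A clause violated by $N$ is satisfied by $Y$, so it contains $\ell$.
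\qed\end{proof}

Algorithm~\ref{alg} first finds one such literal $\ell$. It then looks for a second literal $\ell'$, also from an open clause, that holds in \emph{every} member of $L[\sigma+\bar\ell]$. An arbitrary binary search would not guarantee this. The set $W$ is chosen so that the search does.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{Explore}{$\sigma,i$}\Comment{The first call is {\sc Explore}$(\emptyset,0)$}
\State Test all members of $\F^\sigma$
\State \textbf{if} $i=2$ or all these answers are equal \textbf{then return}\label{ln:stop}
\State $(Y,N,\ell)\gets$ {\sc Bisect}$(X_1,X_2)$, for a successful $X_1$ and a failing $X_2$ in $\F^\sigma$
\State {\sc Explore}$(\sigma+\ell,i+1)$
\State Test all members of $\F^{\sigma+\bar\ell}$, and let $\mathcal S$ be the successful ones
\If{$\mathcal S\ne\emptyset$}
\State $W\gets Y\,\triangle\,\bigcap_{F\in\mathcal S}(F\triangle Y)$\Comment{$\triangle$ is symmetric difference}
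\State $(Y',N',\ell')\gets$ {\sc Bisect}$(W,N)$
\State {\sc Explore}$(\sigma+\ell',i+1)$
\EndIf
\EndProcedure
\end{algorithmic}
\caption{Test selection for \Full{}, given an $m$-covering family $\F$}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:branch}
Consider a call with a feasible pattern $\sigma$ that does not return at line~\ref{ln:stop}. The set $W$, if computed, is successful. Each pattern passed to a recursive call is feasible and has fewer open clauses than $\sigma$. Every member of $L[\sigma]$ satisfies one of these patterns.
\end{lemma}
\begin{proof}
Both $Y$ and $N$ satisfy $\sigma$. They show that $\sigma+\ell$ and $\sigma'=\sigma+\bar\ell$ are feasible. A hidden clause violated by $N$ is open for $\sigma$ and contains $\ell$, so $\sigma+\ell$ has fewer open clauses. If $\mathcal S=\emptyset$, then $L[\sigma']=\emptyset$ by Lemma~\ref{lem:cover}(b) with $\pi=\emptyset$, and we are done.

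Suppose that $\mathcal S\neq\emptyset$, and write $\delta(X)=X\triangle Y$. If three sets satisfy a clause with at most two literals, then two of them satisfy the same literal of it. This applies to documented and hidden constraints alike, so the coordinatewise majority of three successful installations is successful. For $X,X'\in L[\sigma']$, the majority $M$ of $Y,X,X'$ thus lies in $L[\sigma']$, and $\delta(M)=\delta(X)\cap\delta(X')$. Hence the family $\{\delta(X)\mid X\in L[\sigma']\}$ is closed under intersection. It follows that $W\in L[\sigma']$, and that some $W^*\in L[\sigma']$ has
\begin{equation}\label{eq:gate}
\delta(W^*)\subseteq\delta(X)\qquad\text{for all }X\in L[\sigma'].
\end{equation}

Apply Lemma~\ref{lem:cover}(b) to $\sigma'$ with $Z=W^*$ and $\pi=\emptyset$. It gives $F\in\mathcal S$ such that all closed sets between $W^*$ and $F$ are successful. By the definition of $W$, we have $\delta(W)\subseteq\delta(F)$.

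Let $X$ be a closed set between $W$ and $N$. Then $X$ satisfies $\sigma'$. The set $\delta(N)$ consists of the package of $\ell$, which belongs to $\delta(W)$, so $\delta(X)\subseteq\delta(W)$. We claim that
\begin{equation}\label{eq:iff}
X\text{ is successful}\iff\delta(W^*)\subseteq\delta(X).
\end{equation}
The forward direction is~\eqref{eq:gate}. Conversely, $\delta(W^*)\subseteq\delta(X)\subseteq\delta(F)$ places $X$ between $W^*$ and $F$.

By~\eqref{eq:iff}, the package on which $Y'$ and $N'$ differ belongs to $\delta(W^*)$. By~\eqref{eq:gate}, all members of $L[\sigma']$ agree on this package. Since $Y'$ is one of them, they all satisfy $\ell'$. So every member of $L[\sigma]$ satisfies $\ell$ or $\ell'$. Finally, $Y'$ satisfies $\sigma+\ell'$, and a hidden clause violated by $N'$ is open for $\sigma$ and contains $\ell'$.
\qed\end{proof}

We decode the answers by the rules of~\cite{BGS}. Let $S(p)$ be the set of successful tests that contain $p$.

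\begin{lemma}\label{lem:decode}
Let $m\ge2$. After Algorithm~\ref{alg}, a package $p$ is defective if and only if $S(p)=\emptyset$. It weakly depends on $q$ if and only if $S(p)\subseteq S(q)$, and weakly conflicts with $q$ if and only if $S(p)\cap S(q)=\emptyset$.
\end{lemma}
\begin{proof}
It suffices to show that if $Z\in L$ satisfies a pattern $\pi$ with $|\pi|\le2$, then some successful test satisfies $\pi$. By Lemma~\ref{lem:branch}, $Z$ satisfies the pattern $\sigma$ of a call that returns at line~\ref{ln:stop}. If this call has $i=2$, then at most $m-2$ clauses are open, and Lemma~\ref{lem:cover}(b) provides the test. Otherwise all members of $\F^\sigma$ received the same answer. That answer is success, by Lemma~\ref{lem:cover}(b) with the empty pattern, and Lemma~\ref{lem:cover}(a) provides the test.
\qed\end{proof}

\begin{theorem}\label{thm:main}
For every $G$ and every $m\ge2$,
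\[
\tfrac12\tau_m(G)\le Q_m(G)\le10\,\tau_m(G)+6\lceil\log n\rceil\le16\,\tau_m(G).
\]
\end{theorem}
\begin{proof}
At most three calls have $i<2$. Each tests at most $2|\F|$ sets and runs {\sc Bisect} at most twice. At most four calls have $i=2$, and each tests at most $|\F|$ sets. Take $|\F|=\tau_m(G)$, and use~\eqref{eq:k} and Theorem~\ref{thm:lb}(a).
\qed\end{proof}
Given any $m$-covering family $\F$, the algorithm runs in time polynomial in $n$ and $|\F|$.

\subsection{The Value of Adaptivity}
\begin{theorem}\label{thm:na}
For every $G$ and $m\ge1$, we have $\tau_{m+1}(G)-1\le\Qna_m(G)\le\tau_{m+2}(G)$. Consequently,
\[
\tfrac1{16}Q_{m+1}(G)-1\le\Qna_m(G)\le2\,Q_{m+2}(G).
\]
\end{theorem}
\begin{proof}
Let $\mathcal T$ be the queries of a non-adaptive algorithm. We show that $\mathcal T\cup\{\emptyset\}$ is $(m+1)$-covering. Patterns without a positive literal are satisfied by $\emptyset$. Consider a feasible pattern $\sigma=\{p,\ell_1,\ldots,\ell_j\}$ with $j\le m$. If $j=0$, compare the empty instance with $\{\bar p\}$. Otherwise compare $\Phi=\{\bar p\vee\ell_i\mid i<j\}$ with $\Phi\cup\{\bar p\vee\bar\ell_j\}$. In both cases the two instances disagree exactly on the closed sets that satisfy $\sigma$, so $\mathcal T$ contains such a set.

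For the upper bound, test an $(m+2)$-covering family. By Lemma~\ref{lem:cover}(b) with $\sigma=\emptyset$, the decoding rules of Lemma~\ref{lem:decode} are correct. The last claim follows from Theorem~\ref{thm:main}.
\qed\end{proof}

\section{Learning when the 2-Dimension is Small}
On the empty instance, a learner must separate every pair $(p,q)$ with $q\not\preceq p$, since otherwise $(p,q)$ could be a hidden dependency. Together with~\eqref{eq:k} and Theorem~\ref{thm:main}, this gives
\begin{equation}\label{eq:one}
k(G)\le Q_1(G)\le Q_2(G)\le16\,(k(G)+2).
\end{equation}
We now determine how much more $m$ constraints can cost. In this section $m\ge2$, $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$, so that $ab=\lfloor m^2/4\rfloor$.

For $t\ge2m^2$, let the packages of $B_t$ be the subsets of $[t]=\{1,\ldots,t\}$ of sizes $0$, $a$, $t-b$ and $t$. Each depends on all packages that are proper subsets of it. This graph has at most $4t^b$ packages and 2-dimension at most $t$.

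\begin{lemma}\label{lem:grid}
$\tau_m(B_t)\ge\binom t{ab}$.
\end{lemma}
\begin{proof}
Arrange each $S\subseteq[t]$ of size $ab$ in an array with rows $R_1,\ldots,R_a$ of size $b$ and columns $C_1,\ldots,C_b$ of size $a$. Let $\sigma_S$ require the $a$ packages $[t]\setminus R_i$ and exclude the $b$ packages $C_j$. Every column meets every row, so $C_j\not\subseteq[t]\setminus R_i$ and $\sigma_S$ is feasible.

Suppose that a closed set satisfies both $\sigma_S$ and $\sigma_{S'}$. It contains every $[t]\setminus R_i$ and excludes each column $C'$ of $S'$. Hence $C'$ meets each of the $a$ disjoint rows of $S$. As $|C'|=a$, we get $C'\subseteq S$. This holds for all columns of $S'$, so $S'=S$. The $\binom t{ab}$ patterns therefore need distinct sets.
\qed\end{proof}

\begin{lemma}\label{lem:upper}
For every $G$, we have $\tau_m(G)\le\min\{2+(m-1)\,k(G)^{ab},\;2(n+1)^a\}$.
\end{lemma}
\begin{proof}
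Let $X_1,\ldots,X_k$ be a separating family with $k=k(G)$, and let $(A,B)$ be feasible with at most $m$ literals. If $A$ or $B$ is empty, then $\emptyset$ or $P$ satisfies it. Otherwise write $A=\{p_1,\ldots,p_r\}$ and $B=\{q_1,\ldots,q_{m-r}\}$, allowing repetitions in $B$. Choose $X_{c(i,j)}$ that separates $(p_i,q_j)$. The closed set
\[
\bigcup_{i=1}^r\ \bigcap_{j=1}^{m-r}X_{c(i,j)}
\]
satisfies $(A,B)$. For each $1\le r<m$ there are at most $k^{r(m-r)}\le k^{ab}$ sets of this form.

For the second bound, both $\dn A$ and $P\setminus\up B$ satisfy $(A,B)$, and one of $A,B$ has at most $a$ elements.
\qed\end{proof}

\begin{theorem}\label{thm:dim}
Fix $m\ge2$. The maximum of $Q_m(G)$ over graphs with at most $n$ packages and 2-dimension at most $k$ is
\[
\Theta\!\left(\min\left\{k^{\lfloor m^2/4\rfloor},\;n^{\lfloor m/2\rfloor}\right\}\right).
\]
The same bound holds for \Max{}, and for \Full{} when all hidden constraints are dependencies.
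\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:upper} give the upper bounds. For the lower bounds, let $t=\min\{k,\lfloor(n/4)^{1/b}\rfloor\}$. If $t<2m^2$, the claimed bound is a constant, and a graph with one arc already needs a query. Otherwise use $B_t$, which has the least package $\emptyset$ and the greatest package $[t]$. By Theorem~\ref{thm:lb}(b,c) and Lemma~\ref{lem:grid}, each of the problems needs at least $\binom t{ab}-2=\Omega(\min\{k^{ab},n^a\})$ queries.
\qed\end{proof}

Thus, on any class of graphs, a polylogarithmic bound for one hidden constraint implies one for every fixed $m$. On the other hand, no bound of the form $g(m)\cdot n^{O(1)}$ holds on all graphs. The remark in~\cite{BGS} that such a bound follows from the locality of the constraints therefore does not extend to \Full{} over arbitrary documented graphs.

\section{Learning with Logarithmically Many Queries}
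The \emph{depth} of $G$ is the largest number of arcs on a directed path. A \emph{subdivision} of a digraph $H$ replaces its arcs by directed paths whose inner vertices are new and distinct. Let $\nabla(G)$ be the maximum of $|E(H)|/|V(H)|$ over the simple digraphs $H$ that have a subdivision in $G$. These two parameters decide which subgraph-closed classes have logarithmic complexity.

We first show that a dense subdivision increases the coefficient of $\log n$, even for one hidden dependency. Let $\mathrm H_2$ denote the binary entropy function.

\begin{lemma}\label{lem:dense}
Let $G$ have depth at most $h$ and $\nabla(G)\ge4f$, where $f\ge\max\{8,4h\}$. Then $G$ has a subgraph $G'$, on $n'\ge2$ packages, over which learning a single hidden dependency \textbf{non-adaptively} requires at least $\frac{\log n'}{2\,\mathrm H_2(4/f)}$ queries.
\end{lemma}
\begin{proof}
A random bipartition $(V_1,V_2)$ of a digraph has, in expectation, a quarter of the arcs going from $V_1$ to $V_2$. So $G$ contains a subdivision of a digraph $H$ with $v$ vertices and $e\ge fv$ arcs, all going from $V_1$ to $V_2$.

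Delete each arc of $H$ independently with probability $1/2$. At least $e/2$ arcs are deleted with probability at least $1/2$. With probability at least $1-2^v2^{-2v}\ge3/4$, every vertex set with at least $2v$ leaving arcs keeps one of them. Fix an outcome with both properties. Let $G'$ consist of $V(H)$ and the paths of the kept arcs. Since $e\ge f\ge4h$,
\[
n'\le v+(h-1)e\le he\le(e/2)^2 .
\]

For each deleted arc $(p,q)$, consider the instance over $G'$ whose only hidden constraint is the dependency $(p,q)$. The closed set $\dn\{p\}\cup(V_2\setminus\{q\})$ fails on this instance and succeeds on all the others. So the algorithm must receive a different vector of answers on each of these instances.

Let $X$ be closed in $G'$. No kept arc leaves $X\cap V(H)$, so fewer than $2v$ arcs of $H$ leave it. Hence $X$ fails on a uniformly random one of our instances with probability at most $2v/(e/2)\le4/f\le1/2$. Each answer thus has entropy at most $\mathrm H_2(4/f)$. The vector of answers has entropy at least $\log(e/2)\ge\frac12\log n'$, and subadditivity of entropy completes the proof.
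\qed\end{proof}

For the upper bound we use a theorem of Kreutzer, Rabinovich, Siebertz and Weberst\"adt~\cite{KRSW}, restated in~\cite[Definition~2.2 and Theorem~4.3]{KORS}. It says that digraph classes of bounded expansion have bounded weak coloring numbers. We need the following special case.
\begin{quote}
If $\nabla$ is bounded on a class of digraphs, then for every $h$ there is an $\eta$ such that the vertices of each member can be linearly ordered as follows. For every vertex $p$, there are at most $\eta$ vertices $x$ that are the least vertex of a directed path with at most $h$ arcs from $p$ to $x$ or from $x$ to $p$.
\end{quote}

\begin{lemma}\label{lem:sparse}
If depth and $\nabla$ are bounded on a class, then there is an $\eta$ such that $\tau_s(G)\le\lceil2^{\eta s}s\ln(2n+1)\rceil$ for all its members $G$ and all $s\ge1$.
\end{lemma}
\begin{proof}
Take the order above, with $h$ a bound on the depth. Let $\mathrm{Out}(p)$ contain every $x$ that is the least vertex of some path from $p$ to $x$. Let $\mathrm{In}(q)$ contain every $x$ that is the least vertex of some path from $x$ to $q$. Trivial paths are allowed, and both sets have at most $\eta$ elements. By considering the least vertex of a path from $p$ to $q$, we get
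\begin{equation}\label{eq:hub}
q\preceq p\iff\mathrm{Out}(p)\cap\mathrm{In}(q)\ne\emptyset .
\end{equation}

Choose $Z\subseteq P$ uniformly at random and let $X=\dn\{p\mid\mathrm{Out}(p)\subseteq Z\}$. Let $(A,B)$ be feasible with at most $s$ literals. By~\eqref{eq:hub}, the sets $\bigcup_{p\in A}\mathrm{Out}(p)$ and $\bigcup_{q\in B}\mathrm{In}(q)$ are disjoint. With probability at least $2^{-\eta s}$, the set $Z$ contains the first and avoids the second. Then $A\subseteq X$, and~\eqref{eq:hub} gives $B\cap X=\emptyset$. There are at most $(2n+1)^s$ patterns. By a union bound, the stated number of independent samples is $s$-covering with positive probability.
\qed\end{proof}

\begin{theorem}\label{thm:class}
Let $\mathcal C$ be a class of acyclic digraphs that is closed under subgraphs. The following are equivalent, with constants that depend only on $\mathcal C$.
\begin{enumerate}
\item[(i)] $Q_3(G)=O(\log n)$ on $\mathcal C$.
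\item[(ii)] On $\mathcal C$, an instance with at most one hidden dependency and no other hidden constraint can be learned with $O(\log n)$ non-adaptive queries.
\item[(iii)] Depth and $\nabla$ are bounded on $\mathcal C$.
\item[(iv)] $\Qna_m(G)\le2^{O(m)}\log n$ for all $G\in\mathcal C$ and all $m\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:na} gives $\Qna_1\le2Q_3$, so (i) implies (ii).

Assume (ii). On a path $p_t\to\cdots\to p_1$, the hidden dependency $(p_i,p_{i+1})$ is violated by only one closed set, namely $\{p_1,\ldots,p_i\}$. So the path needs $t-1$ queries, a bound already given in~\cite{BGS}. Since $\mathcal C$ contains the paths of its members, its depth is bounded. As $\mathrm H_2(4/f)\to0$ when $f\to\infty$, Lemma~\ref{lem:dense} then bounds $\nabla$. This proves (iii).

Lemma~\ref{lem:sparse} and Theorem~\ref{thm:na} show that (iii) implies (iv), and (iv) clearly implies (i).
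\qed\end{proof}

For example, (iii) holds when the depth is bounded and each package declares boundedly many dependencies, however many packages depend on it. It also holds for planar graphs of bounded depth.

\subsection{Two Hidden Constraints Are Not Enough}
\begin{theorem}\label{thm:two}
There is a subgraph-closed class of depth one on which $Q_2(G)=O(\log n)$, but $Q_3(G)/\log n$ is unbounded.
\end{theorem}
\begin{proof}
For each $f\ge3$, take a finite $f$-regular graph $\Gamma$ of girth at least $2^{2f^2}$~\cite{ES}. Let $E$ be its edge set and $v_0$ one of its vertices. Identify subsets of $E$ with the vertices of the hypercube $\mathbb F_2^E$. Let $\partial x$ be the set of vertices of odd degree in $x$, and let $P_f$ consist of those $x$ for which $\partial x\,\triangle\,\{v_0\}$ is a singleton $\{v(x)\}$. Note that $\emptyset\in P_f$.

Flipping one edge of $\Gamma$ in $x\in P_f$ gives a member of $P_f$ exactly when that edge is incident with $v(x)$, and the flip moves $v(x)$ along the edge. So $P_f$ induces an $f$-regular subgraph of the hypercube. Its cycles map to closed non-backtracking walks in $\Gamma$, so its girth is at least $2^{2f^2}$. Direct each of its edges from the endpoint of even weight to the endpoint of odd weight, and call the result $G_f$.

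Let $\mathcal C$ consist of all subgraphs of the graphs $G_f$. Since $\nabla(G_f)\ge f/2$, Theorem~\ref{thm:class} shows that $Q_3(G)/\log n$ is unbounded on $\mathcal C$. By~\eqref{eq:one}, it remains to prove that $k(G)=O(\log n)$ for every $G\subseteq G_f$ with $n$ packages, with a constant independent of $f$.

Oriented forests of depth at most one have $\nabla\le1$, so Lemma~\ref{lem:sparse} covers them. Otherwise the underlying graph of $G$ has a cycle, and so $2f^2\le\log n$. Let $V_1$ and $V_2$ be the packages of $G$ of even and odd weight. We separate the pairs $(p,q)$ with $q\not\preceq p$ in three groups. All closures are taken in $G$.

\emph{Pairs with $p\in V_2$ or $q\in V_1$.} The bits of a binary numbering of the packages and their complements give $2\lceil\log n\rceil$ sets $S$ that separate all pairs. The sets $S\cap V_2$ and $S\cup V_2$ are closed. If $S$ separates a pair of this group, then so does one of these two sets.

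\emph{Pairs in $V_1\times V_2$ at Hamming distance one.} These are arcs of $G_f$ that are missing from $G$. Greedy coloring partitions the arcs of $G_f$ into at most $2f^2\le\log n$ induced matchings. For each matching, take the pairs of this group that lie in it, and form the closure of their tails. The closure contains none of their heads, because the matching is induced and these arcs are missing from $G$.

\emph{The remaining pairs in $V_1\times V_2$.} These have odd Hamming distance at least three. Let $\phi\colon\mathbb F_2^E\to\mathbb F_2^3$ be the linear map that sends each unit vector independently to a uniformly random unit vector. Choose $y\in\mathbb F_2^3$ uniformly, and let $X=\dn\{x\in V_1\mid\phi(x)=y\}$. The endpoints of an arc have images at distance one. So $X$ separates $(p,q)$ whenever $\phi(p)=y$ and $\phi(p+q)=111$.

The vector $\phi(p+q)$ is a sum of an odd number, at least three, of independent random unit vectors. All but the last two sum to a unit vector or to $111$. The last two then bring the sum to $111$ with probability $2/9$ or $1/3$, respectively. Hence $X$ separates $(p,q)$ with probability at least $1/36$. By a union bound, some $\lceil72\ln n\rceil$ such sets separate all pairs of this group.
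\qed\end{proof}

\section{Related Work}
The model, both objectives and the decoding rules come from Ben Basat, Goldstein and Segall~\cite{BGS}. They close the members of cover-free families under the documented dependencies, and their bounds are worst-case over the documented graph. To our knowledge, the complexity on a given graph has not been studied before.

General results on membership queries apply to each graph, with larger losses. The extended teaching dimension~\cite{Hegedus} determines the complexity up to the logarithm of the number of instances, which here is $O(m\log n)$. Bshouty et al.~\cite{BDVY} learn arbitrary disjunctions of given predicates within a factor of the optimum equal to the number of predicates, which here is $O(n^2)$.

Combining a covering family with binary search is a standard way to learn juntas~\cite{Damaschke,BC}. Lower bounds that hide one pattern, as in Theorem~\ref{thm:lb}, are also standard for juntas and monotone DNF~\cite{BC,ABM}. Treating our instances as juntas would call for a $2m$-covering family. By Lemmas~\ref{lem:grid} and~\ref{lem:upper}, such a family can need $\Omega(\tau_m(G)^4)$ members for fixed $m$. Lemma~\ref{lem:branch} avoids this loss by using the classical fact that the solutions of a 2-CNF are closed under majority~\cite{Schaefer}.

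Covering arrays with forbidden configurations are studied in~\cite{CDS,DMMS}, and the location of faulty interactions in~\cite{MMPS}. For the 2-dimension, see~\cite{Trotter,HNRT}.

The closest predecessors of Theorem~\ref{thm:class} concern undirected sparsity. Joret et al.~\cite{JMOW} bound the order dimension of posets of bounded height by weak coloring numbers. Esperet, Harms and Kupavskii~\cite{EHK} show that a subgraph-closed class has constant-size small-distance sketches exactly when it has bounded expansion. Lemmas~\ref{lem:dense} and~\ref{lem:sparse} follow their general plan of using the many subgraphs of a dense graph for lower bounds and weak coloring numbers for upper bounds. For deterministic learning one must also control the coefficient of $\log n$, and Theorem~\ref{thm:two} shows that the 2-dimension alone does not do so.

The sets in~\eqref{eq:hub} are 2-hop labels~\cite{CHKZ}. The graphs in Theorem~\ref{thm:two} are $\mathbb Z_2$-homology covers, as used in~\cite{AGS}, and the map $\phi$ is the usual hashing for Hamming distance~\cite{HSZZ}.

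\section{Discussion}
\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|c|}
\hline
\textbf{Documented graph}&\textbf{Adaptive}&\textbf{Query complexity}&\textbf{Thm}\\\hline\hline
Any given $G$&yes&between $\tau_m(G)/2$ and $16\,\tau_m(G)$&\ref{thm:main}\\\hline
Any given $G$&no&between $\tau_{m+1}(G)-1$ and $\tau_{m+2}(G)$&\ref{thm:na}\\\hline
Worst case with 2-dimension at most $k$&yes&$\Theta(\min\{k^{\lfloor m^2/4\rfloor},n^{\lfloor m/2\rfloor}\})$ for fixed $m$&\ref{thm:dim}\\\hline
Bounded depth and bounded $\nabla$&no&at most $2^{O(m)}\log n$&\ref{thm:class}\\\hline
Any other subgraph-closed class&yes&not $O(\log n)$ when $m\ge3$&\ref{thm:class}\\\hline
\end{tabular}\smallskip
\caption{Bounds for \Full{} with at most $m\ge2$ hidden constraints.}\label{tbl:summary}
\end{table}

Table~\ref{tbl:summary} collects our bounds. On every repository, learning $m$ undocumented constraints costs the same, up to an absolute constant, as testing all feasible choices on $m$ packages. Any generator of constrained covering arrays therefore yields a learner whose approximation ratio is at most $32$ times that of the generator. We do not claim that optimal families can be found efficiently, and even computing the 2-dimension is NP-hard~\cite{HNRT}.

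Two questions remain. First, we used one bound for all three kinds of constraints. With a separate bound for each kind our upper bounds still hold, but they need not be optimal on every graph. Second, Theorems~\ref{thm:lb}(b) and~\ref{thm:main} determine the complexity of \Max{} on every graph in which all packages depend on a common one. We do not know the corresponding formula for the remaining graphs.

\end{document}
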